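# The exact price of misspecification for least-squares contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based contextual bandit algorithms are designed for a correctly specified reward model. For general model classes, existing guarantees without that assumption rely on safeguards such as forced exploration, tests or master algorithms. We determine both what happens without a safeguard and what the best safeguard achieves. Let $K$ be the number of arms, $T$ the horizon, and $b$ the mean squared approximation error under uniformly random actions. For every finite class, FALCON refit on all past data in each round pays extra regret $O(K\sqrt{b\Phi})$ per round, where $\Phi=1+\ln T/\ln(2+K/\ln T)$. A matching lower bound holds for every algorithm that is nearly greedy for the least-squares fit. With a fixed number of arms, FALCON can therefore collapse under arbitrarily small misspecification, but only after exponentially many rounds. We then give an algorithm that makes $O(\ln T)$ calls to an offline regression oracle, does not know $b$, and pays $O(\sqrt{Kb})$ per round. This improves the best previous guarantees by a factor of up to $\sqrt K$ and is optimal among all algorithms.

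## 1 Introduction

Most contextual bandit algorithms in use fit a reward model and then favor the actions that the model predicts to be good. Their analysis assumes realizability, meaning that the model class contains the truth. Krishnamurthy, Hadad and Athey (2021a) pointed out a danger in this. Without realizability the best fit depends on how the data were collected, so an algorithm can find a good policy and then lose it because of the data that this policy produces. They simulated such a decline, and they showed that fitting data from the optimal policy can give a very poor model even when the class is almost correct. As a remedy they proposed Epsilon-FALCON, which ties each fit to a uniformly sampled "passive" data set.

Their work raises two questions. How much can an unprotected algorithm really lose? And how small can a tractable algorithm make the loss? We answer both up to constant factors.

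We work in the stochastic setting. The pairs $(x_t,r_t)$ are i.i.d., where $x_t$ is a context and $r_t\in[0,1]^K$ lists the rewards of $K\ge2$ arms. In round $t$ the algorithm sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. Write $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, and let $\pi^*(x)$ maximize $f^*(x,\cdot)$. The regret after $T\ge2$ rounds is
$$R_T=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).$$
The algorithm is given a class $\mathcal F$ of $[0,1]$-valued models, which need not contain $f^*$. Two measures of approximation error are in use:
$$b=\inf_{f\in\mathcal F}\mathbb E_x\,\frac1K\sum_a(f-f^*)^2(x,a),\qquad B=\inf_{f\in\mathcal F}\mathbb E_x\max_a(f-f^*)^2(x,a).$$
The first is the squared bias of the class in a uniformly randomized experiment. We have $b\le B\le Kb$, and $B=Kb$ when only one arm is misspecified. Finally, let
$$\Phi=1+\frac{\ln T}{\ln(2+K/\ln T)}.$$
This is of order $\ln T$ when $K\le\ln T$, and of order $1+\ln T/\ln K$ when $K\ge\ln^2T$.

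The table shows the per-round regret that misspecification adds to the realizable bound, in the worst case for a given $b$.

| Algorithm | Added regret | Safeguard |
|---|---|---|
| Epsilon-FALCON (linear classes) | $O(K^{4/5}b^{2/5})$ | passive phase tuned to $b$ |
| Foster et al. (2020); Krishnamurthy et al. (2021b) | $O(K\sqrt b)$ | master algorithm; test |
| FALCON (Theorems 1 and 2) | $\Theta(K\sqrt{b\Phi})$ | none |
| Thin-FALCON (Theorem 3) | $O(\sqrt{Kb})$ | thinning and a test |
| Any algorithm (Proposition 2) | $\Omega(\sqrt{Kb})$ | |

### 1.1 How least squares forgets

Here is an informal picture with two arms. Suppose the algorithm has found a good policy. Its fit has mean squared error of order $B$ on the data collected so far. That allowance is enough to undervalue the good arm by $\Delta$ on a set of contexts of mass $B/\Delta^2$. If the gap between the arms is about $\Delta$, the algorithm switches to the bad arm on this set.

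The good arm is then no longer observed there. Once the sample has grown by a constant factor, the old observations carry little weight, and keeping the mistake costs almost nothing. The allowance can now be spent on another set of contexts.

There is time for about $\ln T$ such steps. With $\Delta=\sqrt{B\ln T}$, they cover all contexts. We show that this erosion can be forced, and that nothing worse can happen.

### 1.2 Related work on misspecification

FALCON is due to Simchi-Levi and Xu (2022) and uses the selection rule of Abe and Long (1999). Foster and Rakhlin (2020) analyze that rule under uniform misspecification, with a learning rate tuned to the error. With the realizable tuning, their argument gives a per-round term growing like $\sqrt T$ times the squared error, which is vacuous after polynomially many rounds. Qin and Zhang (2026) also treat uniform misspecification, using offline oracles.

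Foster et al. (2020) adapt to unknown misspecification with a master algorithm and pay $\sqrt{KB}$ per round. Safe-FALCON (Krishnamurthy et al., 2021b) uses offline oracles and a test. It pays $\sqrt{KB'}$, where $B'$ is the worst approximation error over a family of sampling designs. One has $b\le B'\le B$, and $B'$ can equal $Kb$. The lower bound in that paper is a worst case for given $B'$, so it does not exclude Theorem 3. Agnostic algorithms (Agarwal et al., 2014) pay only $O(\sqrt B)$, but they need a classification oracle.

The guarantees we know for unmodified algorithms concern linear models with additional structure (Liu et al., 2023; Banerjee and Gopalan, 2023). Lattimore et al. (2020) show that LinUCB can fail when contexts are not i.i.d. Their phased elimination algorithm loses a little in each of $\ln T$ phases, which is the nearest precedent for the accumulation studied here. Esponda and Pouzo (2016) study equilibria of misspecified learning, and Guo and Xu (2025) show that misspecified bandit policies may fail to converge.

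Our proofs borrow several ideas. The inductions in Lemma 3 and Appendix B.5 follow Simchi-Levi and Xu. Counterfactual counts at a fixed context appear in Xu and Zeevi (2020). Thinning is a truncated form of the inverse propensity weighting used by Dimakopoulou et al. (2019). Our acceptance test follows Lepski (1991), and falling back on an earlier policy follows Safe-FALCON. The geometrically growing runs in our lower bound resemble Shapley's (1964) example for fictitious play.

## 2 Main results

For a model $f$, let $\pi_f$ be its greedy policy, and let $\sigma_f(x,a)=\max_{a'}f(x,a')-f(x,a)$ be its estimated gap. For a scale $\lambda>0$, put
$$w_{f,\lambda}(a\mid x)=\frac1{K\,(1+\sigma_f(x,a)/\lambda)}.$$
The action selection kernel $p_{f,\lambda}$ gives each arm $a\ne\pi_f(x)$ probability $w_{f,\lambda}(a\mid x)$ and gives the rest to $\pi_f(x)$. Throughout, $C$ and $c$ denote positive universal constants.

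**The unprotected algorithm.** Let $\mathcal F$ be finite, let $\delta\in(0,1)$, and set $\Lambda=\ln(4|\mathcal F|/\delta)$. Before round $t$, compute
$$\hat f_t\in\arg\min_{f\in\mathcal F}\sum_{s<t}\big(f(x_s,a_s)-r_s(a_s)\big)^2.\tag{1}$$
Then draw $a_t$ from $p_{\hat f_t,\lambda_t}$, where $\lambda_t=30\sqrt{K\Lambda/t}$. This is FALCON with epochs of length one and its realizable learning rate $K/\lambda_t$. We only omit from $\Lambda$ a term of order $\ln t$ that comes from a union bound over time.

**Theorem 1 (FALCON without realizability).** *For every finite $\mathcal F$ and every $f^*$, with probability at least $1-\delta$,*
$$R_T\le C\sqrt{KT\Lambda}+C\,T\sqrt{KB\Phi}.$$

The first term is the realizable bound, and the second is at most $CTK\sqrt{b\Phi}$. When $T$ is polynomial in $K$, the factor $\Phi$ is bounded. FALCON then attains the rate $\sqrt{KB}$ that previously required a master algorithm or a test.

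The factor $\Phi$ cannot be removed, even by changing the exploration rule. Call an algorithm *nearly greedy* if, for the fits (1),
$$\mathbb E\sum_{t\le T}\sigma_{\hat f_t}(x_t,a_t)\le T^{3/4}.$$

**Theorem 2 (Matching lower bound).** *Let $K\ge2$, $0<\epsilon\le1/2$ and $T\ge(CK/\epsilon)^{16}$. There is a problem with noiseless rewards, $|\mathcal F|\le K\ln T$, $B\le\epsilon^2$ and $b\le\epsilon^2/K$, on which every nearly greedy algorithm has*
$$\mathbb E R_T\ge c\,T\min\{1,\ \epsilon\sqrt{K\Phi}\}.$$
*Some model in $\mathcal F$ is uniformly within $\epsilon$ of $f^*$. FALCON with $\delta\ge1/T$ is nearly greedy on this problem.*

For fixed $K$, the two theorems show that the horizon at which misspecification can first cause constant average regret is $\exp(\Theta(1/b))$.

Theorem 1 tolerates batches. If each fit omits at most $h$ recent observations, the theorem holds with $\Lambda+h$ in place of $\Lambda$, both in the algorithm and in the bound. It does not extend to the usual doubling schedule.

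**Proposition 1 (Doubling epochs fail early).** *For $0<\epsilon\le1/2$, there is a problem with $K=|\mathcal F|=2$ and $B=\epsilon^2$ that has the following property. Run FALCON, updating its kernel only after rounds $1,2,4,\dots$. For every power of two $\tau\ge C\Lambda/\epsilon^2$, with probability at least $1/2$, some $T\in[\tau,16\tau/\epsilon^2]$ has $R_T\ge T/8$.*

We now turn to the best possible safeguard. Here $\mathcal F$ may be infinite and nonconvex. Set $\zeta=\delta/(6\log_2^2(T+1))$.

**Assumption 1 (Regression oracle).** Given $n$ i.i.d. observations with $(x,a)$ drawn from any distribution $\nu$, the oracle returns a $[0,1]$-valued $\hat f$ that, with probability at least $1-\zeta$, satisfies
$$\mathbb E_\nu(\hat f-f^*)^2\le C_0\inf_{f\in\mathcal F}\mathbb E_\nu(f-f^*)^2+\xi(n).$$
The rate $\xi$ is known and nonincreasing, and $n\xi(n)$ is nondecreasing and at least $\ln(2/\zeta)$.

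Least squares over a finite class satisfies this with $C_0=11$ and $\xi(n)=6\ln(4|\mathcal F|/\zeta)/n$ (see Appendix B.2).

**Algorithm: Thin-FALCON.** Epoch $m=1,2,\dots$ has $2n_m$ rounds, where $n_m=2^{m-1}$. Let $\lambda_{m+1}=15\sqrt{K\xi(n_m)}$ and $\lambda_1=\lambda_2$. Write $P_m=p_{\hat f_m,\lambda_m}$. Initially the only accepted model is $\hat f_1\equiv0$. In epoch $m$:

1. Play the kernel $P$ of the most recently accepted model.
2. Keep each of the first $n_m$ observations independently with probability $\min\{1,1/(KP(a_t\mid x_t))\}$. Run the oracle on the kept observations to get $\hat f_{m+1}$, using the zero function if none are kept.
3. Accept $\hat f_{m+1}$ if, for every previously accepted $\hat f_j$, the average of $\sum_aP_{m+1}(a\mid x)\,\sigma_{\hat f_j}(x,a)$ over the last $n_m$ contexts is at most $8\lambda_j$.

**Theorem 3 (Optimal bias-variance trade-off).** *Under Assumption 1, with probability at least $1-\delta$, Thin-FALCON satisfies*
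$$R_T\le C\,T\sqrt{K\big(C_0\,b+\xi(T)\big)}.$$

For a finite class this is $O\big(\sqrt{KT\ln(|\mathcal F|\ln(2T)/\delta)}+T\sqrt{Kb}\big)$. Per round, it is the standard guarantee for a policy fitted after $T$ rounds of uniform experimentation. Thin-FALCON earns it during the experiment. The first term is optimal up to logarithms (Agarwal et al., 2012), and the second is optimal up to a constant.

**Proposition 2 (Lower bound for all algorithms).** *For $0<\beta\le1/K$, every $T$ and every algorithm, there is a problem with $|\mathcal F|=1$ and $b=\beta$ on which $\mathbb ER_T\ge T\sqrt{K\beta}/4$.*

**Understanding the two modifications.** Plain least squares loses a factor $\sqrt{K\Phi}$ relative to the optimum, for two separate reasons.

The factor $\sqrt K$ comes from the greedy arm. It can receive $K$ times its uniform share of the data, so its approximation error can dominate the fit. Step 2 discards the surplus. What remains is dominated by the uniform design, yet it covers every policy as well as the analysis requires.

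The factor $\sqrt\Phi$ comes from forgetting. Step 3 lets each earlier model veto a later kernel, at the accuracy that the earlier model was entitled to claim. The early epochs thus do the job of a passive phase, at no additional cost.

## 3 Discussion

Without realizability, adaptive data collection can destroy a good policy. If the model is refit frequently on all the data, however, the decline is slow, and Theorems 1 and 2 give its worst-case rate. Theorem 3 shows that the decline can be removed. Measured in terms of $b$, regression-based algorithms then lose only a constant factor relative to intractable ones.

**Convex classes.** The class in Theorem 2 is not convex. We do not determine whether convexity improves the rate in Theorem 1. Linear models with two arms are the natural case to examine.

**Model selection.** The bound in Theorem 3 depends on the class only through its bias under a fixed design and its estimation rate. The bias can be assessed from uniformly sampled data, which may make it easier to choose among classes.

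## A Detailed setup

For a model $f$ and a kernel $p$, define
$$R_f(p)=\mathbb E_x\sum_ap(a\mid x)f(x,a),\qquad \mathrm{Reg}_f(p)=\mathbb E_x\sum_ap(a\mid x)\,\sigma_f(x,a).$$
We drop the subscript when $f=f^*$. A policy is a deterministic kernel. Every kernel is a mixture of policies, by inverse-CDF sampling with a single uniform variable.

Let $p_t$ be the kernel used in round $t$. Both $p_t$ and $\hat f_t$ are determined before $x_t$ is drawn. By Azuma's inequality, with probability at least $1-\delta/2$,
$$R_T\le\sum_{t\le T}\mathrm{Reg}(p_t)+\sqrt{8T\ln(2/\delta)}.\tag{2}$$

The definition of $p_{f,\lambda}$ gives
$$\min\{p_{f,\lambda},1/K\}=w_{f,\lambda},\qquad\mathrm{Reg}_f(p_{f,\lambda})\le\lambda.\tag{3}$$
For any positive weights $\omega(x,a)$ and any policy $\pi$, Cauchy–Schwarz gives
$$|R_f(\pi)-R(\pi)|^2\le\mathbb E_x\Big[\frac1{\omega(x,\pi(x))}\Big]\cdot\mathbb E_x\sum_a\omega(x,a)(f-f^*)^2(x,a).\tag{4}$$

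Call $f$ *$\lambda$-accurate* if $|\mathrm{Reg}_f(p)-\mathrm{Reg}(p)|\le\lambda+\mathrm{Reg}(p)/2$ for all kernels $p$. Every model is $\lambda$-accurate for $\lambda\ge1$. A $\lambda$-accurate model satisfies
$$\mathrm{Reg}(p)\le2\,\mathrm{Reg}_f(p)+2\lambda,\qquad\mathrm{Reg}(p_{f,\lambda})\le4\lambda,\tag{5}$$
$$\mathbb E_x\Big[\frac1{w_{f,\lambda}(\pi(x)\mid x)}\Big]=K\Big(1+\frac{\mathrm{Reg}_f(\pi)}\lambda\Big)\le2K\Big(1+\frac{\mathrm{Reg}(\pi)}\lambda\Big).\tag{6}$$

## B Proofs of the upper bounds

### B.1 Overview

- The fit (1) always has small error on the accumulated data (Lemma 1).
- Until round $\Lambda/B$, this error is as small as under realizability, so FALCON reaches per-round regret $O(\sqrt{KB})$ (Lemmas 2 and 3).
- At any one context, a later decline of size $D$ requires a total fitting error of order $D^2/K$ (Lemma 4). This is the main step.
- Averaging over contexts bounds the decline of any algorithm (Lemma 5) and gives Theorem 1.
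- Theorem 3 combines Lemma 2 with a bound for the thinned sample (Lemma 6).

### B.2 Least-squares guarantees

Define
$$N_t(x,a)=\sum_{s<t}p_s(a\mid x),\qquad\mathcal E_t(x)=\sum_aN_t(x,a)(\hat f_t-f^*)^2(x,a).$$

**Lemma 1 (Error on the accumulated data).** *For any algorithm, with probability at least $1-\delta/2$, the fits (1) satisfy $\mathbb E_x\mathcal E_t(x)\le11tB+6\Lambda$ for all $t$.*

*Proof.* Fix $f\in\mathcal F$. Let $g=(f-f^*)(x_s,a_s)$ and $\eta=r_s(a_s)-f^*(x_s,a_s)$. The excess loss of $f$ over $f^*$ in round $s$ is $Y_s(f)=g^2-2g\eta$. Condition on the past and on $(x_s,a_s)$. Hoeffding's lemma and $g^2\le1$ give
$$\mathbb Ee^{-Y_s}\le e^{-g^2/2}\le1-g^2/3,\qquad\mathbb Ee^{Y_s}\le e^{3g^2/2}\le1+3.5g^2.$$

Let $D_s(f)=\mathbb E_x\sum_ap_s(a\mid x)(f-f^*)^2(x,a)$. Then $\exp\sum_s(D_s/3-Y_s)$ and $\exp\sum_s(Y_s-3.5D_s)$ are supermartingales. Let $f^\circ$ attain $B$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$, for all $t$ and $f$,
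$$\tfrac13\sum_{s<t}D_s(f)\le\sum_{s<t}Y_s(f)+\Lambda,\qquad\sum_{s<t}Y_s(f^\circ)\le3.5\sum_{s<t}D_s(f^\circ)+\Lambda.$$
Since $\hat f_t$ minimizes $\sum_{s<t}Y_s$, we get $\sum_{s<t}D_s(\hat f_t)\le10.5\sum_{s<t}D_s(f^\circ)+6\Lambda$. Finally, $D_s(f^\circ)\le B$. ∎

The same proof with i.i.d. data from $\nu$, and with $f^\circ$ the best model under $\nu$, verifies Assumption 1 for finite classes. Theorem 1 uses (1) only through Lemma 1. Omitting $h$ recent observations raises the bound in that lemma by at most $h$, which proves the claim about batches.

### B.3 The early rounds

**Lemma 2 (From reward estimates to accuracy).** *If $|R_f(\pi)-R(\pi)|^2\le0.09\,\lambda(\lambda+\mathrm{Reg}(\pi))$ for all policies $\pi$, then $f$ is $\lambda$-accurate.*

*Proof.* The hypothesis gives $|R_f(\pi)-R(\pi)|\le0.3\lambda+0.15\,\mathrm{Reg}(\pi)$. Since $R_f(\pi_f)\ge R_f(\pi^*)$, we have $\mathrm{Reg}(\pi_f)\le0.6\lambda+0.15\,\mathrm{Reg}(\pi_f)$, so $\mathrm{Reg}(\pi_f)\le\lambda$. It follows that $|R_f(\pi_f)-R(\pi^*)|\le0.45\lambda$. Hence $|\mathrm{Reg}_f(\pi)-\mathrm{Reg}(\pi)|\le0.75\lambda+0.15\,\mathrm{Reg}(\pi)$. Averaging extends this to kernels. ∎

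**Lemma 3 (FALCON before misspecification matters).** *On the event of Lemma 1, $\hat f_t$ is $\lambda_t$-accurate whenever $tB\le\Lambda$.*

*Proof.* We use induction on $t$. The base case holds because $\lambda_1\ge1$. For $t\ge2$, the arithmetic–harmonic mean inequality, (3) and (6) give
$$\mathbb E_x\frac1{N_t(x,\pi(x))}\le\frac1{(t-1)^2}\sum_{s<t}\mathbb E_x\frac1{p_s(\pi(x)\mid x)}\le\frac{4K}t\Big(1+\frac{\mathrm{Reg}(\pi)}{\lambda_t}\Big).$$
Also $\mathbb E_x\mathcal E_t\le17\Lambda$. Applying (4) with $\omega=N_t$, we get
$$|R_{\hat f_t}(\pi)-R(\pi)|^2\le\tfrac{68}{900}\lambda_t(\lambda_t+\mathrm{Reg}(\pi)).$$
Now apply Lemma 2. ∎

### B.4 Bounding erosion, and proof of Theorem 1

Fix one context and drop it from the notation. Write $\Delta_a=\sigma_{f^*}(a)$, $\sigma_t=\sigma_{\hat f_t}$ and $e_t=\hat f_t-f^*$. For a positive integer $h$, define three quantities on the window $h<t\le2h$:
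$$G(h)=\frac1h\sum_{t,a}p_t(a)\Delta_a,\qquad S(h)=\frac1h\sum_{t,a}p_t(a)\sigma_t(a),\qquad E(h)=\frac1{h^2}\sum_t(\mathcal E_t+1).$$
These measure the true regret, the estimated regret and the fitting error. The next lemma is deterministic and holds for any sequences $p_t$ and $\hat f_t\in[0,1]^K$.

**Lemma 4 (The cost of a decline).** *Let $J\ge1$ and $0\le\kappa\le K/J$. Let $h_0,\dots,h_J$ be positive integers with $2h_{j-1}\le h_j\le2(1+\kappa)h_{j-1}$. Then*
$$G(h_J)\le2G(h_0)+8\sum_{j=1}^JS(h_j)+200\Big(K\sum_{j=1}^JE(h_j)\Big)^{1/2}.$$

*Proof.* Write $S_j=S(h_j)$, $E_j=E(h_j)$ and $\bar E=\sum_{j=1}^JE_j$. In window $j$, give the pair $(t,a)$ mass $p_t(a)/h_j$, so that the total mass is one.

Set $M_0=2G(h_0)$. By Markov's inequality, at least half the mass of window $0$ lies on arms with $\Delta_a\le M_0$. For $j\ge1$, let $M_j$ be the smallest $M\ge M_{j-1}$ such that at least half the mass of window $j$ lies on arms with $\Delta_a\le M$. Put $d_j=M_j-M_{j-1}$.

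*Step 1: one window.* Fix $j\ge1$, and put $h=h_j$ and $y_a=(\Delta_a-M_{j-1})_+$. Let $t$ be in window $j$. All of window $j-1$ precedes $t$, so the arms with gap at most $M_{j-1}$ have total count $N_t$ at least $h/(4(1+\kappa))$. One of them, say $a'$, therefore satisfies
$$\frac h{1+\kappa}\,e_t(a')^2\le4\mathcal E_t.$$
For every arm $a$,
$$y_a\le\big(f^*(a')-f^*(a)\big)_+\le\sigma_t(a)+|e_t(a)|+|e_t(a')|.$$
Let $\nu_t(a)=\min\{\sum_{h<s\le t}p_s(a),\ h/(1+\kappa)\}$. Since $\nu_t(a)\le N_t(a)+1$ and $|e_t|\le1$, we have $\nu_t(a)e_t(a)^2\le\mathcal E_t+1$. Combining these bounds gives
$$\nu_t(a)\,(y_a-\sigma_t(a))_+^2\le9(\mathcal E_t+1).\tag{7}$$

Call $(t,a)$ *deliberate* if $\sigma_t(a)>y_a/2$. Let $q'_a$ be the deliberate mass on arm $a$, and let $q_a$ be its remaining mass. Then
$$\sum_aq'_ay_a\le2S_j.\tag{8}$$
The sum of $p_t(a)\nu_t(a)$ over the non-deliberate rounds of arm $a$ is at least
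$$\int_0^{hq_a}\min\Big\{s,\frac h{1+\kappa}\Big\}ds\ \ge\ \frac{h^2q_a}2\min\Big\{q_a,\frac1{1+\kappa}\Big\}\ \ge\ \frac{h^2q_a^2}{2(1+\kappa q_a)}.$$
Multiply (7) by $p_t(a)$ and sum over the non-deliberate pairs. This yields
$$\sum_a\frac{q_a^2y_a^2}{1+\kappa q_a}\le72E_j.\tag{9}$$
For $j=J$, combining (8), (9), Cauchy–Schwarz and $\sum_a(1+\kappa q_a)\le2K$ gives
$$G(h_J)\le M_{J-1}+2S_J+12\sqrt{KE_J}.\tag{10}$$

It remains to bound the sum of the $d_j$. A drop is cheap only when many arms have gaps near the new level. We show that the $K$ arms cannot be reused for many drops.

*Step 2: drops with many nearby arms.* Fix $\theta>0$. Call $j$ *crowded* if $d_j>0$ and, for some $y\ge d_j$, more than $\theta y$ arms have gaps in $(M_{j-1},M_{j-1}+y]$. Choose one such interval for each crowded $j$.

As in the proof of the Hardy–Littlewood maximal inequality, a minimal subfamily with the same union covers each point at most twice. The union therefore has length at most $2K/\theta$. It contains the disjoint intervals $(M_{j-1},M_j]$ of all crowded $j$, so
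$$\sum_{j\text{ crowded}}d_j\le2K/\theta.$$

*Step 3: the remaining drops.* Suppose $j$ is not crowded and $d_j>8S_j$. By minimality of $M_j$, the set $A=\{a:y_a\ge d_j\}$ has mass at least $1/2$ in window $j$. By (8), $\sum_{a\in A}q_a\ge1/4$. Because $j$ is not crowded,
$$\sum_{a\in A}y_a^{-2}=\int_{d_j}^\infty\frac{2\,\#\{a\in A:y_a\le y\}}{y^3}\,dy\le\frac{2\theta}{d_j}.$$
Cauchy–Schwarz and (9) now give
$$\frac1{16}\le72E_j\sum_{a\in A}\frac{1+\kappa q_a}{y_a^2}\le72E_j\Big(\frac{2\theta}{d_j}+\frac\kappa{d_j^2}\Big).$$
Hence $d_j\le2304\,\theta E_j+34\sqrt{\kappa E_j}$.

*Step 4: summing.* Every other $j$ is crowded or has $d_j\le8S_j$. Using $\kappa J\le K$, we obtain
$$M_{J-1}-M_0\le8\sum_{j=1}^{J-1}S_j+\frac{2K}\theta+2304\,\theta\bar E+34\sqrt{K\bar E}.$$
The best $\theta$ makes the last three terms at most $170\sqrt{K\bar E}$. Substituting into (10) finishes the proof. ∎

Let $\bar G(h)$ and $\bar S(h)$ be the expectations of $G(h)$ and $S(h)$ over contexts. They are the window averages of $\mathrm{Reg}(p_t)$ and $\mathrm{Reg}_{\hat f_t}(p_t)$.

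**Lemma 5 (Erosion is slow for every algorithm).** *On the event of Lemma 1, for all powers of two $h_0<h\le T$,*
$$\bar G(h)\le2\bar G(h_0)+8\sum_{i:\ h_0<2^i\le h}\bar S(2^i)+200\sqrt{K(44B\Phi+7\Lambda/h_0)}.$$

*Proof.* Let $\kappa=K/\log_2T$ and $\ell=\lfloor\log_2(2+2\kappa)\rfloor\ge1$. Go from $h_0$ to $h$ by factors of $2^\ell$, using a smaller power of two in the last step if needed. The number of steps satisfies $J\le\log_2T$, so Lemma 4 applies at every context.

Since $\ell\ge\frac12\log_2(2+K/\ln T)$, we also have $J\le1+(\log_2T)/\ell\le2\Phi$. Lemma 1 and $\Lambda\ge1$ give $\mathbb E_xE(h_j)\le22B+7\Lambda/h_j$. Moreover, $\sum_{j\ge1}1/h_j\le1/h_0$. Average Lemma 4 over contexts and apply Jensen's inequality. ∎

*Proof of Theorem 1.* Work on the events of Lemma 1 and (2). By Lemma 3 and (5), the rounds with $tB\le\Lambda$ contribute at most $\sum_{t\le T}4\lambda_t\le240\sqrt{KT\Lambda}$. This finishes the proof if $TB\le\Lambda$. If $2B>\Lambda$, the claim is trivial because $R_T\le T$.

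Otherwise, let $h_0$ be the largest power of two with $2h_0B\le\Lambda$. Then $\Lambda/h_0<4B$, so $\lambda_{h_0}\le60\sqrt{KB}$. We have $\bar G(h_0)\le4\lambda_{h_0}$. By (3), $\bar S(2^i)\le\lambda_{2^i}$, and these bounds decrease geometrically. Lemma 5 therefore gives $\bar G(h)\le C\sqrt{KB\Phi}$ for every power of two $h\in(h_0,T]$. These windows cover all rounds in $(2h_0,T]$ and have total length at most $2T$. ∎

### B.5 Proof of Theorem 3

**Lemma 6 (Regression on the thinned sample).** *Suppose epoch $m$ plays $p_{f,\lambda}$, and let $w=w_{f,\lambda}$. Conditionally on earlier epochs, with probability at least $1-2\zeta$,*
$$\mathbb E_x\sum_aw(a\mid x)(\hat f_{m+1}-f^*)^2(x,a)\le C_0b+8\xi(n_m).$$

*Proof.* Write $n=n_m$ and $Z=\mathbb E_x\sum_aw(a\mid x)$. If $nZ<8\ln(1/\zeta)$, the left side is at most $Z\le8\xi(n)$. Assume otherwise.

By (3), at context $x$ the arm $a$ is played and kept with probability $w(a\mid x)$. The number $N$ of kept observations is binomial with parameters $n$ and $Z$. Given $N$, they are i.i.d. from the distribution $\nu$ that weights $(x,a)$ by $w(a\mid x)/Z$. The decision to keep an observation ignores its reward, so the regression function is still $f^*$.

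A Chernoff bound gives $N\ge nZ/2$ with probability at least $1-\zeta$. When the oracle also succeeds, the left side is at most
$$C_0\inf_{f'\in\mathcal F}\mathbb E_x\sum_aw(a\mid x)(f'-f^*)^2(x,a)+Z\xi(N).$$
The infimum is at most $b$ because $w\le1/K$. Also $Z\xi(N)\le(2/n)N\xi(N)\le2\xi(n)$. ∎

*Proof of Theorem 3.* The contexts used in step 3 are independent of $\hat f_{m+1}$ and of the earlier models. By Hoeffding's inequality, with probability at least $1-\zeta$, each test average is within $\sqrt{\xi(n_m)}\le\lambda_j$ of $\mathrm{Reg}_{\hat f_j}(P_{m+1})$. There are at most $\log_2(T+1)$ epochs. With probability at least $1-\delta$, all these bounds hold together with Lemma 6 in every epoch and with (2).

Let $m^*$ be the first $m$ with $\xi(n_m)<C_0b$, or $\infty$ if there is none. We claim that each $\hat f_m$ with $m\le m^*$ is $\lambda_m$-accurate and is accepted. This holds for $m=1$ because $\lambda_1\ge1$.

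Suppose it holds through some $m<m^*$. Then epoch $m$ plays $P_m$. By (4), (6) and Lemma 6,
$$|R_{\hat f_{m+1}}(\pi)-R(\pi)|^2\le2K\Big(1+\frac{\mathrm{Reg}(\pi)}{\lambda_m}\Big)\,9\xi(n_m)\le0.08\,\lambda_{m+1}\big(\lambda_{m+1}+\mathrm{Reg}(\pi)\big).$$
Lemma 2 shows that $\hat f_{m+1}$ is $\lambda_{m+1}$-accurate, so $\mathrm{Reg}(P_{m+1})\le4\lambda_{m+1}$. For $j\le m$, accuracy of $\hat f_j$ gives $\mathrm{Reg}_{\hat f_j}(P_{m+1})\le6\lambda_{m+1}+\lambda_j\le7\lambda_j$. Every test is passed, which proves the claim.

Thus an epoch $m\le m^*$ has per-round regret at most $4\lambda_m$. A kernel $P$ played later either equals $P_{m^*}$ or has passed the test against $\hat f_{m^*}$. In both cases $\mathrm{Reg}_{\hat f_{m^*}}(P)\le9\lambda_{m^*}$, and (5) gives $\mathrm{Reg}(P)\le20\lambda_{m^*}$.

Since $n\xi(n)$ is nondecreasing, $\lambda_m\le22\sqrt{K\xi(n_m)}$. Hence $\lambda_{m^*}\le22\sqrt{C_0Kb}$ when $m^*$ is finite. Summing over the epochs that start by round $T$, all of which have $n_m\le T$, gives
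$$\sum_mn_m\lambda_m\le22\sqrt{KT\xi(T)}\sum_m\sqrt{n_m}\le CT\sqrt{K\xi(T)}.$$
The deviation term in (2) is also at most $CT\sqrt{\xi(T)}$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 2

The class consists of models arranged in levels $0,\dots,n$. Half of the contexts form a *clock*, on which playing level $j$ produces evidence for level $j+1$. The other half form a *ladder*, on which each new level chooses slightly worse arms.

**Parameters.** Let $n_0$ be the largest integer with
$$n_0\ln(40+20K/n_0)\le\tfrac1{16}\ln T.$$
Our assumption on $T$ gives $n_0\ge1$. Put $y=\ln T/(n_0+1)$. Maximality of $n_0$ implies
$$y/16<\ln20+\ln(2+K/\ln T)+\ln(1+y).$$
Hence $y\le C\ln(2+K/\ln T)$, and so $n_0\ge c\Phi$.

For $K\ge3$, set $r=\min\{n_0,\lfloor(K-1)/2\rfloor\}$ and $k=\lfloor(K-1)/r\rfloor-1$. For $K=2$, set $r=k=1$. Let $m=\lfloor n_0/r\rfloor$ and $n=mr$. Then $n_0/2\le n\le n_0$, $rk\ge(K-1)/3$, and $1\le k\le\max\{2,K/n_0\}$. Define
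$$u=\epsilon^2/12,\qquad g=\min\{\epsilon\sqrt{mk}/10,\ 1/(8r)\}.$$
These choices give
$$(20k)^n\le T^{1/16},\qquad gr\ge c\min\{1,\epsilon\sqrt{K\Phi}\},\qquad g^2\le0.12\,umk.\tag{11}$$
The models are $f_{j,l}$, with level $0\le j\le n$ and $1\le l\le k$. Rewards equal their means. The *loss* of a model under a policy is its expected squared error on the arm that the policy plays.

**The clock.** With probability $1/2$, the context is a uniform vector $z=(z_{-1},\dots,z_n)\in\{1,2\}^{n+2}$. Arms 1 and 2 have reward $1/2$. All other arms have reward zero and are predicted exactly. For $a\in\{1,2\}$, set
$$f_{j,l}(z,a)=\frac12\pm\epsilon\sqrt{\frac{2\,\mathbb I\{a\ne z_{j-1}\}+\mathbb I\{a\ne z_j\}}3},$$
with the plus sign exactly when $a=z_j$. The greedy arm is $z_j$, with margin at least $\epsilon/\sqrt3$. Under a greedy policy of level $i$, the clock contributes
$$u\big(2\,\mathbb I\{i\ne j-1\}+\mathbb I\{i\ne j\}\big)\tag{12}$$
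to the loss of a model of level $j$.

**The ladder.** Otherwise, the context is uniform on $\{0,\dots,m-1\}$. Let $h_j(x)=\lfloor(j+x)/m\rfloor$ for $j\ge0$, and let $h_{-1}=0$. Then $h_0=0$ and $h_n=r$. At each step $j\ge1$, exactly one context *moves*, meaning that $h_j(x)=h_{j-1}(x)+1$.

First let $K\ge3$, and put $v_h=3/4-2gh$. Each rung $h=0,\dots,r$ has a *resting arm* with reward $v_h$. Each rung $h\ge1$ also has $k$ *probe arms* with reward $v_h-g$. This uses $1+r(k+1)\le K$ arms, and any others have reward zero.

At context $x$, with $h=h_{j-1}(x)$, the model $f_{j,l}$ equals $f^*$ except for two changes:

- It predicts $v_h-g$ for all arms on rungs $0,\dots,h-1$.
- If $x$ moves at step $j$, it predicts $v_h+g$ for probe $l$ of rung $h+1$.

Its greedy arm is that probe if $x$ moves, and is otherwise the resting arm of rung $h$. In both cases the arm lies on rung $h_j(x)$ and has margin at least $g$.

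Consider the loss of $f_{j,l}$ under the greedy policy of $f_{i,l'}$. The first change causes an error of at most $3g\,(h_{j-1}(x)-h_i(x))_+$, and these rung differences sum over $x$ to $(j-1-i)_+$. The second causes an error of $4g$ at one context, and only when $(i,l')=(j,l)$. Each ladder context has probability $1/(2m)$. By (11), the ladder contributes at most
$$uk\big[(j-1-i)_+^2+\mathbb I\{(i,l')=(j,l)\}\big].\tag{13}$$

For $K=2$, omit the probes and make only the first change, now with $h=h_j(x)$. The greedy arm again lies on rung $h_j(x)$ with margin at least $g$. The ladder contributes at most
$$\frac{9g^2}{2m}(j-i)_+\le0.54\,u\,(j-i)_+.\tag{14}$$

All models take values in $[0,1]$, and $|\mathcal F|\le(n+1)k\le K\ln T$. A model of level zero is exact on the ladder. At each clock context its squared errors sum to $\epsilon^2$. This proves the claims about $b$, $B$ and the uniform error. By (3), FALCON's expected estimated gaps sum to at most $60\sqrt{KT\Lambda}\le T^{3/4}$, so it is nearly greedy.

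**Each level promotes the next.** For $j<n$, define
$$W_{j,l}=(f_{j,l}-f^*)^2-\frac1k\sum_{l'}(f_{j+1,l'}-f^*)^2.$$
Consider its mean under a greedy policy of level $i$. By (12), the clock contributes
$$u\big(\mathbb I\{i=j\}+\mathbb I\{i=j+1\}-2\,\mathbb I\{i=j-1\}\big).$$
For $K\ge3$, averaging (13) over level $j+1$ shows that the ladder contributes at least $-u\,\mathbb I\{i=j+1\}-uk(j-i)_+^2$. For $K=2$, (14) shows that it contributes at least $-0.54\,u\,(j+1-i)_+$. In both cases the mean of $W_{j,l}$ is at least
$$\frac u3\Big(\mathbb I\{i=j\}-(10k)^{j-i}\,\mathbb I\{i<j\}\Big).\tag{15}$$

**Counting rounds.** Let $Z$ be the number of rounds in which the algorithm does not play $\pi_{\hat f_t}(x_t)$. All margins are at least $\epsilon/(10K)$, so $\mathbb EZ\le10KT^{3/4}/\epsilon$.

For each $(j,l)$, form a martingale by summing $W_{j,l}(x_s,\pi_{\hat f_s}(x_s))$ minus its conditional mean. Let $Q$ be the largest absolute value that any of these martingales reaches by round $T$. Since $|W_{j,l}|\le1$, Doob's inequality gives $\mathbb EQ\le2\sqrt{|\mathcal F|T}$. Hence
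$$U:=1+\frac{3(Q+2Z)}u\qquad\text{satisfies}\qquad\mathbb EU\le CK\epsilon^{-3}T^{3/4}.$$

Let $T_j$ be the number of rounds in which $\hat f_t$ has level $j$. If $\hat f_t=f_{j,l}$ with $j<n$, then (1) implies $\sum_{s<t}W_{j,l}(x_s,a_s)\le0$. Replacing each $a_s$ by the greedy arm changes this sum by at most $2Z$. Passing to conditional means changes it by at most $Q$. Applying (15) at the last round of level $j$ gives
$$T_j\le U+\sum_{i<j}(10k)^{j-i}\,T_i.$$

Put $V_j=\sum_{i<j}(10k)^{-i}T_i$. Then $V_0=0$ and $V_{j+1}\le2V_j+U$, so $\sum_{j<n}T_j\le(20k)^nU$. By (11) and the assumption on $T$,
$$\mathbb E\sum_{j<n}T_j\le CK\epsilon^{-3}T^{13/16}\le T/4,\qquad\mathbb EZ\le T/8.$$
The expected number of rounds with a fit of level $n$ and a ladder context is thus at least $3T/8$. In each of them, the greedy arm lies on rung $r$ and loses at least $2gr$. No round has negative regret, so
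$$\mathbb ER_T\ge2gr\,(3T/8-T/8)=grT/2.$$
The theorem follows from (11). ∎

### C.2 Proof of Proposition 1

Use a single context and noiseless rewards $f^*=(1/2,0)$. Let $f_1=(1/2+\epsilon,0)$ and $f_2=(1/2,1)$. Put $k=\lceil\log_2(4/\epsilon^2)\rceil$, so that $2^{k+1}\tau\le16\tau/\epsilon^2$.

Both models have margin at least $1/2$. By (3), the expected number of non-greedy plays through round $2^{k+1}\tau$ is $O(\sqrt{\Lambda\tau}/\epsilon)$, which is at most $\tau/4$. With probability at least $1/2$, there are at most $\tau/2$ such plays. Work on this event.

Suppose $f_1$ is selected at all the updates $\tau,2\tau,\dots,2^{k-1}\tau$. By round $2^k\tau$, arm 2 has then been played at most $3\tau/2$ times. The cumulative loss of $f_2$ is at most $3\tau/2$, while that of $f_1$ is at least $\epsilon^2(2^k-3/2)\tau>3\tau$.

So $f_2$ is selected at some update $T/2\in[\tau,2^k\tau]$. In the following epoch, arm 2 is played at least $T/2-\tau/2\ge T/4$ times. Each of these plays loses $1/2$. ∎

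### C.3 Proof of Proposition 2

Let $\mathcal F=\{0\}$, and let contexts be uniform on $2T$ points. For each context, independently choose a uniformly random arm and give it reward $\sqrt{K\beta}$. All other rewards are zero. Every such problem has $b=\beta$.

In each round the context is new with probability at least $1/2$. At a new context, the algorithm misses the rewarding arm with probability $1-1/K\ge1/2$. The expected regret, averaged over problems, is therefore at least $T\sqrt{K\beta}/4$, and some problem has at least this regret. ∎
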